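# The Limits of Outlier Detection via Compression Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The compression ratio of two data points is their distance before PCA divided by their distance after it. Mukherjee, Deorkar and Zhang proposed to flag as outliers the points whose ratios have the smallest variance. For $n$ points in dimension $d=O(n)$, with $\log n\le k\le\sqrt d$ communities and noise level $\sigma$, their guarantee needs centers separated by order $\sigma kd^{1/4}\log n$.

We determine, up to constants, the worst-case separation that this algorithm needs, for every $2\le k\le\sqrt d$ and every number of outliers up to $n/2$. With a constant fraction of outliers it is $\sigma k\sqrt{k+\log n}$ for $k\ge5$, but it is *polynomial in $n$* for $k\le4$. For Gaussian noise we also find the threshold when extra principal components are kept.

For many orthogonal centers the transition is sharp and has an explicit constant. Just above it the algorithm is exactly right. Just below it, every clean point is flagged before any outlier.

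## 1 Introduction

PCA shortens all pairwise distances in a dataset, but not evenly. When a few communities are buried in high-dimensional noise, distances within a community shrink far more than distances between communities. Mukherjee, Deorkar and Zhang [MDZ22] measured this effect by the compression ratio and built an outlier detector on it. A member of a community has some large ratios and many small ones, whereas a blend of several communities should have only small ones. Their algorithm therefore reports the points whose ratios vary least.

Their guarantee [MDZ22, Theorem 2.9] asks for at least $\log n$ communities and a separation that grows with the ambient dimension. We ask how much of this the algorithm really needs.

### 1.1 Contributions

**A tight threshold.** We prove matching upper and lower bounds on the separation (Theorem 2.4). The table gives its order, in units of $\sigma$, when a constant fraction of the points are outliers and $r$ components are kept. The upper bounds hold for sub-Gaussian noise when $r=k-1$, the dimension analyzed in [MDZ22], and for Gaussian noise when $k\le r=O(k)$.

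| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r\ge5$ |
|---|---|---|---|---|---|
| $k=2$ | $n^{3/2}\sqrt{\log n}$ | $n\log n$ | $n^{1/2}\log^{3/2}n$ | $\log^2n$ | $\log n$ |
| $k=3$ | | $\sqrt{n\log n}$ | $n^{1/4}\log^{3/4}n$ | $\log n$ | $\sqrt{\log n\log\log n}$ |
| $k=4$ | | | $n^{1/6}\sqrt{\log n}$ | $\log^{2/3}n$ | $\sqrt{\log n}$ |

For $k\ge5$ the order is $k\sqrt{k+\log n}$ for all these choices of $r$.

**Two obstructions.** With many communities, random blends concentrate near the average center and behave like one more community. With few components, two outliers nearly collide after projection, and that single ratio dominates their variances.

**Complete reversal.** With many orthogonal centers and an $\varepsilon$ fraction of outliers, the area under the ROC curve jumps from $0$ to $1$ at separation $\sigma\sqrt{27\varepsilon}\,k^{3/2}$ (Theorem 3.1).

**Technique.** The variance is sensitive to post-PCA distances far below the noise level, and the projection depends on the points being compared. We handle this by replacing a group of points with their mean. Recomputing PCA after this replacement can only reduce the group's projected spread (Lemma B.4). This gives small-ball estimates at every scale, with no eigengap.

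**Organization of the paper.** Section 2 gives the model and the main theorem. Section 3 gives the reversal and a better score. All proofs are in the appendix.

### 1.2 Related Works

To our knowledge, [MDZ22] contains the only earlier guarantee for this algorithm, and no lower bound was known.

**Pointwise analysis of PCA.** Bounds on individual projected points appear in [AFW22, ZZ22, TWW23]. Our Lemma B.3 is a bound of this kind, proved by the leave-one-out method of those papers, and we claim no novelty for it. Such bounds remove the factor $d^{1/4}$, but they do not control inverse distances below the noise level. Liao, Tong, Wang and Xiu [LTWX26] show that boundedly many extra components are harmless in factor models. Here extra components can reduce the threshold polynomially. Lemma B.2 uses the rotation invariance of Gaussian noise, as in [Pau07, LZZ21].

**Distances in random samples.** Closest pairs and powers of nearest-neighbor distances are well understood for independent samples [SB78, PY09]. We need such estimates for the dependent points that PCA produces. The score in Proposition 3.2 is the compression-ratio analogue of the nearest-neighbor score of [RRS00], whose statistical behavior is studied in [GAR19].

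## 2 Random vector model and the separation threshold

Fix a constant $K\ge4$. There are $n$ points in $\mathbb R^d$, with $k\ge2$ communities and $m$ outliers, and PCA keeps $r$ components. All parameters may depend on $n$, subject to
$$\max\{k,\log n\}^2\le d\le Kn,\qquad 1\le m\le n/2,\qquad k-1\le r\le Kk. \tag{1}$$
The definitions below follow [MDZ22]. We take the mixing weights to be uniformly sampled, and we keep the different noise scales within a constant factor of each other.

**Definition 2.1 (Mixture model with outliers).** Partition $[n]$ into communities $V_1,\dots,V_k$ of size at least $n/(Kk)$ and a set $\hat V$ of $m$ outliers. Let $M=[\mu_1,\dots,\mu_k]$ be the matrix of centers, and let
$$x_i=Ma_i+e_i.$$

1. If $i\in V_s$, then $a_i$ is the $s$-th standard basis vector, and we call $i$ *clean*.
2. If $i\in\hat V$, then $a_i=p_i/\|p_i\|_1$, where the $p_i$ are independent and uniform on $[1/2,1]^k$.
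3. The noise entries are independent of each other and of the weights. They are centered, have sub-Gaussian norm at most $K\sigma$, and satisfy $\mathbb E\|e_i\|^2\ge\sigma^2d$.

The noise is *Gaussian* if all entries are $N(0,\sigma^2)$. An instance is *balanced* if its community sizes differ by at most one.

**Definition 2.2 (Spatially unique centers).** The centers are *$\gamma$-spatially unique* if each lies at distance at least $\gamma$ from the span of the others. The *symmetric instance* is the balanced Gaussian instance with orthogonal centers of common norm $\gamma$.

**Definition 2.3 (Variance of compression ratio).** Let $P$ project onto the top $r$ principal components of the centered data, and put
$$D_{ij}=\|P(x_i-x_j)\|,\qquad \Delta_{ij}=\|x_i-x_j\|/D_{ij}.$$
The score $v_i$ is the variance of the list $(\Delta_{ij})_{j\ne i}$, taken to be infinite if a denominator vanishes. The algorithm returns the $m$ points of lowest score. It *succeeds* if every outlier scores strictly lower than every clean point.

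Write $\varepsilon=m/n$ and $L=k(k+\log n)$. Let $h=\varepsilon\log n$ if $k=2$, $h=\log\log n$ if $k=3$, and $h=1$ if $k\ge4$. Define
$$\Gamma^2=L(1+k\varepsilon h)+\Gamma_0^2,\qquad 
\Gamma_0=\Big[m^2\Big(\frac{\log n}{n}\Big)^{r/2}\Big]^{1/(k-1)}. \tag{2}$$

**Theorem 2.4 (Tight separation for outlier detection).** For every $\delta>0$ there are $c,C>0$, depending only on $K$ and $\delta$, such that the following hold under (1) for all large $n$.

1. Suppose that $r=k-1$ or that the noise is Gaussian. If the centers are $C\sigma\Gamma$-spatially unique, the algorithm succeeds with probability at least $1-\delta$. This probability is $1-o(1)$ if $k\to\infty$.
2. There is a balanced Gaussian instance with orthogonal, $c\sigma\Gamma$-spatially unique centers on which the algorithm succeeds with probability at most $\delta$. The same bound holds for the symmetric instance whenever $C\sigma\sqrt L\le\gamma\le c\sigma\Gamma$.

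**Interpreting the parameters.** Take $r=k-1$. In the range $k\ge\log n$ of [MDZ22],
$$\Gamma\asymp k+k^{3/2}\sqrt\varepsilon .$$
So their factor $d^{1/4}\log n$ can be replaced by $\sqrt{1+k\varepsilon}$, and by nothing of smaller order. They also assume that the centers have diameter $O(\sigma\sqrt d)$. Our upper bound does not need this, and our examples satisfy it whenever $\Gamma=O(\sqrt d)$.

Their hypothesis $k\ge\log n$ can be weakened to $k\ge5$, and no further. For each $k\le4$, the symmetric instance with $d=\lfloor\sqrt n\rfloor$, $m\asymp n$ and $\gamma\asymp\sigma d^{1/4}\log n$ meets their other hypotheses, yet the algorithm fails with probability $1-o(1)$.

## 3 Reversal of the ranking and a better score

The lower bound in Theorem 2.4 only asserts that the algorithm makes a mistake. With many communities the failure is total.

**Theorem 3.1 (Sharp reversal).** Consider the symmetric instance with $r=k-1$, $\log n\ll k\ll\sqrt d$, and $\varepsilon$ bounded away from zero. Fix $\eta\in(0,1)$ and put
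$$\gamma_c=\sigma\sqrt{27\varepsilon}\,k^{3/2}.$$
With probability $1-o(1)$:

1. If $\gamma\ge(1+\eta)\gamma_c$, every outlier scores lower than every clean point.
2. If $\sigma\sqrt k\ll\gamma\le(1-\eta)\gamma_c$, every outlier scores higher than every clean point.

Even in the second range, intra-community ratios exceed inter-community ratios by a diverging factor. The next result shows that the terms of (2) beyond $L$ come from summarizing the ratios by their variance.

**Proposition 3.2 (An order statistic in place of the variance).**

1. Score each point by its $\lceil n/(2Kk)\rceil$-th largest compression ratio. Then part 1 of Theorem 2.4 holds with $\sqrt L$ in place of $\Gamma$.
2. For bounded $k$ this order is optimal. On the symmetric instance with $\gamma\le\sigma\sqrt{(\log n)/2}$, every permutation-equivariant algorithm recovers $\hat V$ with probability $o(1)$.

**Limitations.** We assume $d=O(n)$, as does the outlier analysis of [MDZ22]. Theorem 2.4 concerns exact identification. Its lower bound for small $k$ may involve only a few misranked points, so it is consistent with the good ROC curves that [MDZ22] report for $k=3$.

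## A Organization of the appendix

Appendix B controls pairwise distances and proves the upper bound. Appendix C proves the lower bound. Appendix D proves the results of Section 3, and Appendix E lists open questions.

## B Pairwise distances and proof of the upper bound

### B.1 Preliminaries

Rescale so that $\sigma=1$. Constants $c,C$ depend only on $K,\delta$ and may change between lines. "W.h.p." means with probability $1-o(1)$. We discard a bounded number of events of probability $\delta$, which is harmless after rescaling $\delta$.

Put $q=k-1$ and $\rho^2=k+\log n$. By (1), $L=k\rho^2\le2d$ and $\rho=o(\sqrt d)$. In matrix form, the data are $X=MA+E$. The centered data are $Y=XH$, where $H=I-\mathbf 1\mathbf 1^T/n$. We write $P=P_r=UU^T$, with the eigenvectors chosen as measurable functions of $YY^T$. In particular, $D_{ij}$ is nondecreasing in $r$.

Let $b_1,\dots,b_n$ be the standard basis of $\mathbb R^n$, and let $Z=\{z\in\mathbb R^k:\mathbf 1^Tz=0\}$. For $z\in\mathbb R^k$ put $w(z)=\sum_sz_s\mathbf 1_{V_s}/|V_s|$. Then
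$$Aw(z)=z,\qquad \mathbf 1^Tw(z)=\mathbf 1^Tz,\qquad \|w(z)\|\le\sqrt{Kk/n}\,\|z\|. \tag{3}$$
Since $\mathbf 1^TA=\mathbf 1^T$, we have $\ker A\perp\mathbf 1$. Also $b_i-w(a_i)\in\ker A$. Spatial uniqueness gives $\|Mz\|\ge\gamma\|z\|_\infty\ge\gamma\|z\|/\sqrt k$. Every outlier has $\|a_i\|_\infty\le2/(k+1)$, and hence $\|a_i\|\le2/\sqrt k$.

We use four standard facts. The first two follow from [Ver18, Chapters 2, 4 and 6], and the third is in [DS01].

- **(F1)** W.h.p. $\|E\|\le\mathcal N:=C_0\sqrt n$, and $(2-o(1))d\le\|e_i-e_j\|^2\le Cd$ for all $i\ne j$. For Gaussian noise the upper bound is $(2+o(1))d$.
- **(F2)** Let $e$ be $e_i$ or $e_i-e_j$, and let $P'$ be a rank-$p$ projector independent of $e$. Then $\|P'e\|\le C\sqrt{p+\log n}$ with probability at least $1-n^{-3}$.
- **(F3)** For $p\le\nu$, the singular values of a $p\times\nu$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt\nu$ with probability at least $1-2\exp(-t^2/2)$.
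- **(F4)** A ball of radius $t$ in $\mathbb R^p$ has volume at most $(t\sqrt{2\pi\mathrm e/p})^p$. Its standard Gaussian measure is therefore at most $(2t/\sqrt p)^p$.

Finally, if $\xi,\xi'$ are independent uniform entries of a list, then
$$\operatorname{Var}\xi=\mathbb E(\xi-\xi')_+^2,\qquad \operatorname{Var}\xi\le\mathbb E(\xi-1)^2. \tag{4}$$

### B.2 Pre PCA distances

**Lemma B.1.** If $\|E\|\le\mathcal N$, then for any probability vectors as outlier weights,
$$\|(I-P)Mz\|\le C_1\sqrt k\,\|z\|\qquad(z\in Z). \tag{5}$$
Moreover, w.h.p. all pairs satisfy
$$(1-o(1))\sqrt{2d}/D_{ij}\le\Delta_{ij}\le1+C\sqrt d/D_{ij}. \tag{6}$$
For Gaussian noise, $C$ may be replaced by $\sqrt2+o(1)$.

*Proof.* The matrix $MAH$ has rank at most $q\le r$, so $\|(I-P)Y\|\le\mathcal N$. For $z\in Z$ we have $Mz=(Y-E)w(z)$. Now (3) gives (5).

Project $x_i-x_j$ onto the orthogonal complement of $M(a_i-a_j)$. By (F2), its norm is at least $\|e_i-e_j\|-C\sqrt{\log n}$. In the other direction, (5) gives $\|x_i-x_j\|\le D_{ij}+\|e_i-e_j\|+2C_1\sqrt k$. Apply (F1). ∎

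### B.3 Post PCA distances

Let $\Pi$ be the orthogonal projector onto $\ker A$. Let $\mathcal F$ be the $\sigma$-field generated by $A$, $E(I-\Pi)$ and $E\Pi E^T$.

**Lemma B.2 (Gaussian representation).** Suppose that the noise is Gaussian, and allow any $1\le r\le Kk$. Then $U$ is $\mathcal F$-measurable. On an extended probability space there is a standard Gaussian $r\times n$ matrix $G=[g_1,\dots,g_n]$, independent of $\mathcal F$, such that $U^TE\Pi=TJG\Pi$, where
$$T=(U^TE\Pi E^TU/n)^{1/2},\qquad J=(G\Pi G^T/n)^{-1/2}.$$
With the $\mathcal F$-measurable linear map $f(z)=U^T\big(Mz+E(I-\Pi)w(z)\big)$, we have
$$U^T(x_i-x_j)=f(a_i-a_j)+TJG\Pi(b_i-b_j). \tag{7}$$

*Proof.* The matrix $YY^T=X(H-\Pi)X^T+E\Pi E^T$ is $\mathcal F$-measurable. Given $\mathcal F$, the rows of $U^TE\Pi$ lie in $\ker A$ and have Gram matrix $nT^2$. Their joint law is invariant under the orthogonal group of $\ker A$. These properties determine the law, and $TJG\Pi$ has them too. Equation (7) follows from $(I-\Pi)b_i=(I-\Pi)w(a_i)$. ∎

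By (F1) and (F3), w.h.p. $\|T\|\le C_0$ and $\|f\|\le\|M\|+C\sqrt k$, while $\|J-I\|=O_{\mathbb P}(\sqrt{k/n})$. For two points in the same community, the right side of (7) is $TJ(g_i-g_j)$.

**Lemma B.3.** Suppose that the noise is Gaussian, or that $r=q$ and $\gamma\ge Ck$. Then w.h.p. all pairs satisfy
$$\big|D_{ij}-\|M(a_i-a_j)\|\big|\le C\rho .$$

*Proof.* By (5) it suffices to show that $\|Pe_i\|\le C\rho$ for all $i$. In the Gaussian case,
$$\|Pe_i\|\le\|TJ\|\,\|G\Pi b_i\|+\mathcal N\|w(a_i)\|\le C\rho,$$
because $G\Pi b_i$ is, given $A$, Gaussian with covariance at most $I_r$.

In the other case, testing on $w(Z)$ shows that the $q$-th singular value of $MAH$ is at least $\gamma\sqrt{n/K}/k\ge3\mathcal N$. Obtain $E'$ and $Y'$ by setting $e_i=0$. Let $U'\Sigma'V'^T$ be the top-$q$ part of the SVD of $Y'$, so that $\Sigma'\succeq2\mathcal NI$. Let $R$ project onto the top $q$ right singular vectors of $Y$. Put $\alpha_1=\|(I-P)U'\|$ and $\alpha_2=\|(I-R)V'\|$.

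We follow Wedin's perturbation argument. Substitute $Y'=Y-e_ib_i^TH$ into $U'=Y'V'\Sigma'^{-1}$ and $V'=Y'^TU'\Sigma'^{-1}$. Since $HV'=V'$, $\|e_i\|\le\mathcal N$, and $(I-P)Y=Y(I-R)$ has norm at most $\mathcal N$, we get
$$2\alpha_1\le\alpha_2+\|V'^Tb_i\|,\qquad 2\alpha_2\le\alpha_1+\|U'^Te_i\|/\mathcal N .$$
As $\|P-U'U'^T\|=\alpha_1$, it follows that
$$\|Pe_i\|\le2\|U'^Te_i\|+\mathcal N\|V'^Tb_i\|.$$
The first term is at most $C\rho$ by (F2). For the second, put $w=w(a_i)$. Then $Y'(b_i-w)=-E'w$, so $\|V'^T(b_i-w)\|\le\|w\|/2$. Hence $\mathcal N\|V'^Tb_i\|\le2\mathcal N\|w\|\le C\sqrt k$. ∎

### B.4 Distances below the noise level

For $B\subseteq[n]$, let $\bar x$ be the mean of its points and put $W_B=\sum_{i\in B}(x_i-\bar x)(x_i-\bar x)^T$. Let $X^B$ be the dataset in which every point of $B$ is replaced by $\bar x$. Write $P^B$ for its PCA projector and $E^B$ for its noise matrix. Averaging columns is a contraction, so $\|E^B\|\le\|E\|$.

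**Lemma B.4 (Merging).** For every dataset and every projection dimension, $\operatorname{tr}(PW_B)\ge\operatorname{tr}(P^BW_B)$.

*Proof.* Let $S$ be the centered scatter matrix of $X^B$. Then $YY^T=S+W_B$. Ky Fan's maximum principle gives $\operatorname{tr}P(S+W_B)\ge\operatorname{tr}P^B(S+W_B)$ and $\operatorname{tr}P^BS\ge\operatorname{tr}PS$. Add the two inequalities. ∎

For Gaussian noise and $i,j$ in one community, $x_i-x_j$ is independent of $X^{\{i,j\}}$. So by (F4), for every $r\ge1$,
$$\Pr(D_{ij}\le t)\le(2t/\sqrt r)^r. \tag{8}$$

For an outlier $i$ and $1\le\ell<m$, let $D_i^{(\ell)}$ be its $\ell$-th smallest post-PCA distance to another outlier. Put $u_\ell=(\ell/(\mathrm em))^{1+1/\ell}$.

**Lemma B.5 (Spacing of the outliers).** Suppose that $\gamma\ge2C_1k$, and that $r=q$ or the noise is Gaussian. With probability at least $1-\delta$, for all $i$ and $\ell$,
$$D_i^{(\ell)}\ge c\,\frac{\gamma}{\sqrt k}\,u_\ell^{1/q},$$
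and, if $k\le4$, also $D_i^{(\ell)}\ge c(\gamma^qu_\ell)^{1/r}$. The probability is $1-o(1)$ if $k\to\infty$.

*Proof.* Fix $B\subseteq\hat V$ of size $\ell+1$. Let $\mathcal E_B(t)$ be the event that $\|E^B\|\le\mathcal N$ and $\operatorname{tr}(P_q^BW_B)\le\ell t^2$. We claim that
$$\Pr(\mathcal E_B(t))\le(Ct\sqrt k/\gamma)^{q\ell}. \tag{9}$$

*Changing variables.* Apply an orthogonal matrix with constant first row to the families $(a_i-\mathbf 1/k)_{i\in B}$ and $(e_i)_{i\in B}$. Call the results $z_0,\dots,z_\ell\in Z$ and $\tilde e_0,\dots,\tilde e_\ell$. Among these variables, $X^B$ depends only on $z_0$ and $\tilde e_0$. Also
$$\operatorname{tr}(P_q^BW_B)=\sum_{j=1}^\ell\|P_q^B(Mz_j+\tilde e_j)\|^2 .$$

*The density.* The substitution $p_i=sa_i$ has Jacobian $s^q$ in the variables $s,a_{i1},\dots,a_{iq}$. So $a_i$ has density at most $2^k\int_0^ks^q\,ds\le(4k)^q$, in these coordinates and hence also with respect to Euclidean volume on its hyperplane. The joint density of $z_0,\dots,z_\ell$ is thus at most $(4k)^{q(\ell+1)}$. Since $\|z_0\|\le2\sqrt{(\ell+1)/k}$, the vector $z_0$ ranges over a set of volume at most $(C\sqrt\ell/k)^q$.

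*The volume.* The differences between the first $q$ standard basis vectors of $\mathbb R^k$ and the last one span a parallelepiped in $Z$ of volume $\sqrt k$. Each image $\mu_s-\mu_k$ is at distance at least $\gamma$ from the span of the earlier images. So $M$ expands volume on $Z$ by at least $\gamma^q/\sqrt k\ge(\gamma/2)^q$.

Apply (5) to $X^B$. When $\|E^B\|\le\mathcal N$, it gives $\|P_q^BMz\|\ge\|Mz\|/2$ on $Z$, so $P_q^BM$ expands volume by at least $(\gamma/4)^q$. Now fix the noise, the weights outside $B$, and $z_0$. By (F4) in dimension $q\ell$, the tuples $(z_1,\dots,z_\ell)$ in $\mathcal E_B(t)$ have volume at most $(Ct/(\gamma\sqrt k))^{q\ell}$. Therefore
$$\Pr(\mathcal E_B(t))\le(4k)^{q(\ell+1)}\Big(\frac{C\sqrt\ell}{k}\Big)^q\Big(\frac{Ct}{\gamma\sqrt k}\Big)^{q\ell},$$
which implies (9).

*The union bound.* If $D_i^{(\ell)}\le t$, then $i$ and its $\ell$ nearest outliers form a set $B$ with $\operatorname{tr}(PW_B)\le\ell t^2$. On $\|E\|\le\mathcal N$, Lemma B.4 shows that $\mathcal E_B(t)$ occurs. There are at most $u_\ell^{-\ell}$ choices of $B$. Take $t=c\gamma u_\ell^{1/q}/\sqrt k$. The total probability is at most $\sum_{\ell\ge1}(Cc)^{q\ell}$, which is small for small $c$ and tends to zero if $k\to\infty$.

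*The second bound.* For $r=q$ it follows from the first. Otherwise the noise is Gaussian. Condition on $A$, $E^B$ and the vectors $P_q^B\tilde e_j$, which determine $\mathcal E_B(t)$. The vectors $(P_r^B-P_q^B)\tilde e_j$, $j\ge1$, remain independent standard Gaussians in dimension $r-q$. By (F4), requiring $\operatorname{tr}(P_r^BW_B)\le\ell t^2$ multiplies the bound (9) by $(2t)^{(r-q)\ell}$. For $k\le4$ this gives $(Ct^r/\gamma^q)^\ell$. Repeat the union bound with $t=c(\gamma^qu_\ell)^{1/r}$. ∎

### B.5 Proof of Theorem 2.4, part 1

Let $\gamma\ge\beta\Gamma$ for a large constant $\beta$, chosen last. Then $\gamma\ge\beta\max\{k,\rho\}$. If $j$ is clean and $i$ is outside its community, then $\|a_i-a_j\|_\infty\ge1/3$. Lemma B.3 gives $D_{ij}\ge\gamma/4$, and so
$$\Delta_{ij}\le1+C\sqrt d/\gamma. \tag{10}$$
For Gaussian noise, this step needs only $\gamma\ge C\rho$.

A clean point has ratio at least $c\sqrt d/\rho$ with its own community, which makes up at least a $1/(2Kk)$ fraction of its list. By (10), its ratios with the other communities are at most half that value, and these make up at least a $1/(2K)$ fraction. By (4),
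$$v_i\ge cd/L\qquad\text{for every clean }i.$$

Define
$$Q=\max_{i\in\hat V}\frac1n\sum_{j\in\hat V\setminus\{i\}}D_{ij}^{-2}.$$
By (4), (6) and (10), every outlier has $v_i\le Cd(Q+\gamma^{-2})$. Since $\gamma^2\ge\beta^2L$, it suffices to show that $QL$ is arbitrarily small for large $\beta$ and $n$.

**Many communities ($k\ge5$).** Here $u_\ell^{-2/q}\le u_\ell^{-1/2}$. This equals $\mathrm em$ for $\ell=1$ and is at most $(\mathrm em/\ell)^{3/4}$ for $\ell\ge2$. The sum over $\ell$ is $O(m)$. Lemma B.5 gives $Q\le Ck\varepsilon/\gamma^2\le C/(\beta^2L)$.

**Few communities ($k\le4$).** Now $r$ is bounded and $L\asymp\log n$. Lemma B.5 gives
$$nQ\le C\sum_{\ell<m}\varphi(\gamma^qu_\ell),\qquad \varphi(y)=\min\{y^{-2/q},y^{-2/r}\}.$$
The terms with $\ell\le\log(\mathrm em)$ sum to at most
$$C\gamma^{-2q/r}\big(m^{4/r}+m^{3/r}\log(\mathrm em)\big)\le C(m^2/\gamma^q)^{2/r}.$$

For the remaining terms, $u_\ell\ge\ell/(\mathrm e^2m)$. If $r\le2$, they sum to at most $C\gamma^{-2q/r}m^{2/r}\log(\mathrm em)$, which obeys the same bound. If $r\ge3$, they sum to at most
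$$Cm\gamma^{-q}\int_0^{\gamma^q}\varphi(y)\,dy\le Cm\psi/\gamma^2,$$
where $\psi=\gamma,\ \log\gamma,\ 1$ for $k=2,3,4$ respectively. Altogether,
$$Q\log n\le C(\Gamma_0/\gamma)^{2q/r}+C\varepsilon\psi\log n/\gamma^2 .$$

The first term is at most $C\beta^{-2q/r}$. By (2), the second is at most $C/\beta$ for $k=2$ and $C/\beta^2$ for $k=4$. For $k=3$, it is at most $C/\beta^2$ when $\gamma\le\log n$, and is $o(1)$ otherwise. ∎

## C Proof of the lower bound

In this section all instances are balanced and Gaussian.

**High-level idea.** We find a clean point with score $O(d/L)$, and then an outlier with a larger score.

### C.1 A clean point with low variance

**Lemma C.1.** In Lemma B.2 with $1\le r\le4$, we have $s_{\min}(T)\ge c$ with probability at least $1-\delta$.

*Proof.* Fix $i,j\in V_1$ and $\eta\in(0,1)$. The vector $y=J(g_i-g_j)$ is independent of $\mathcal F$: given $A$, it is $\sqrt{2n}$ times the first $r$ coordinates of a uniform unit vector in $\mathbb R^{n-k}$. Its law is rotation invariant and converges to $N(0,2I_r)$.

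Suppose that $s_{\min}(T)\le\eta$ and $\|T\|\le C_0$. Then $\|Ty\|\le C\eta$ on a centered box with one side of length $2$ and $r-1$ sides of length $2\eta$. For large $n$, this box has probability at least $c\eta^{r-1}$. Since $D_{ij}=\|Ty\|$, (8) gives
$$c\eta^{r-1}\Pr\big(s_{\min}(T)\le\eta,\ \|T\|\le C_0\big)\le C\eta^r .$$
Take $\eta$ small. ∎

**Lemma C.2.** With probability at least $1-\delta$, some $i_*\in V_1$ satisfies $\sum_{j\in V_1\setminus\{i_*\}}D_{i_*j}^{-2}\le Cn/L$.

*Proof.* Put $\nu=|V_1|\le2n/k$. If $k\ge\log n$, then (8) and a union bound give $D_{ij}\ge c\sqrt r\ge c'\rho$ throughout $V_1$ w.h.p., so any point works.

Otherwise $\rho^2\asymp\log n\sim\log\nu$. Keep only the first principal component, which can only decrease distances. Lemmas B.2 and C.1 with $r=1$ give $D_{ij}\ge c|g_i-g_j|$ on $V_1$, for independent standard normals $g_i$. Let $g_{i_*}$ be the largest. W.h.p.:

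- $g_{i_*}\ge1.2\sqrt{\log\nu}$.
- At most $\nu^{2/3}$ of the $g_j$ exceed $\sqrt{\log\nu}$, by Markov's inequality.
- The top two differ by at least $1/\log\nu$. This follows from the classical fact that their gap, multiplied by $\sqrt{2\log\nu}$, converges in law to a standard exponential.

Hence $\sum_{j\ne i_*}(g_{i_*}-g_j)^{-2}\le25\nu/\log\nu+\nu^{2/3}\log^2\nu\le Cn/L$. ∎

### C.2 The symmetric instance

Let $C\sqrt L\le\gamma\le\eta\Gamma$, where $\eta$ is a small constant chosen last. Lemma C.2, with (4), (6) and (10), gives $v_{i_*}\le Cd/L$.

At least half the entries in an outlier's list come from clean points. By (10) and $L\le2d$, these entries are at most $\tau=C\sqrt{d/L}$. For a uniform entry $\xi$ of the list, (4) gives
$$v_i\ge\tfrac12\mathbb E(\xi-\tau)_+^2\ge\tfrac14\mathbb E\xi^2-\tfrac12\tau^2 .$$
By (6), some outlier has $v_i\ge cdQ-Cd/L$. So there is a constant $C_2$, independent of $\eta$, such that the algorithm fails whenever
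$$Q\ge C_2/L. \tag{11}$$

Since $\gamma^2\ge L$, (2) implies that either $\gamma^2\le3\eta^2Lk\varepsilon h$ or $\gamma\le2\eta\Gamma_0$. We prove (11) in three cases that cover these alternatives.

For bounded $k$ we use a simpler form of (7). In that setting $\|G(I-\Pi)\|=O_{\mathbb P}(1)$ and $\|(I-\Pi)b_i\|\le C/\sqrt n$. Thus, uniformly over pairs,
$$U^T(x_i-x_j)=f(a_i-a_j)+T(g_i-g_j)+(1+\|g_i-g_j\|)\,O_{\mathbb P}(n^{-1/2}). \tag{12}$$

**Case 1: $k\ge4$ and $\gamma^2\le3\eta^2Lk\varepsilon$.** Then $m\ge n/k\ge2$. By Lemma B.3, any two outliers are within $4\gamma/\sqrt k+C\rho\le C'\gamma/\sqrt k$ after PCA. So $Q\ge ck\varepsilon/\gamma^2\ge c'/(\eta^2L)$, which gives (11).

**Case 2: $k\le3$ and $\gamma^2\le3\eta^2Lk\varepsilon h$.** Then $\varepsilon\ge1/\log n$ and $\gamma\le C\log n$, so $m/\gamma^q\to\infty$. W.h.p. at least $cm$ outliers have $\|g_i\|\le1$. By (12), any two of them satisfy $D_{ij}\le C(\gamma\|a_i-a_j\|+1)$.

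For each $t\in\{1,2,4,\dots\}$ with $t\le\gamma$, cut the probability simplex into at most $C(\gamma/t)^q$ cells of diameter at most $t/\gamma$. By Cauchy–Schwarz, at least $cm^2(t/\gamma)^q$ ordered pairs of distinct such outliers share a cell, and so have $D_{ij}\le Ct$. Summing a geometric series shows that $D^{-2}\ge c\sum_tt^{-2}\mathbf 1[D\le Ct]$. Averaging over $i$ therefore gives
$$Q\ge c\varepsilon\gamma^{-q}\sum_tt^{q-2}.$$
For $k=2$ this is at least $c\varepsilon/\gamma\ge c'/(\eta\log n)$. For $k=3$ it is at least $c\varepsilon\log\gamma/\gamma^2\ge c'/(\eta^2\log n)$, because $\gamma\ge\sqrt{\log n}$. Both give (11).

**Case 3: $\gamma\le2\eta\Gamma_0$.** For $r\ge5$ and large $n$ we have $\Gamma_0<1$. So here $r\le4$, $k\le5$ and $L\asymp\log n$. Put $t=\theta\sqrt{\log n/n}$, with the constant $\theta$ small enough that $1/(4nt^2)\ge C_2/L$. A single pair of outliers with $D_{ij}\le2t$ then gives (11). Note that
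$$m^2t^r/\gamma^q=\theta^r(\Gamma_0/\gamma)^q\ge\theta^r/(2\eta). \tag{13}$$
In particular, $m\to\infty$.

Cut the simplex into at most $C\gamma^q$ cells of diameter at most $1/\gamma$, each with a fixed representative. Let $\bar a_i$ represent the cell of $a_i$, and put
$$\zeta_i=f(a_i-\bar a_i)+Tg_i .$$
Consider the $\mathcal F$-measurable event that $\|f\|\le C\gamma$ and all singular values of $T$ lie in $[c,C_0]$. By Lemma C.1 it has probability at least $1-\delta-o(1)$. On this event, given $\mathcal F$, the $\zeta_i$ are independent, and their densities are bounded below by a constant on the unit ball of $\mathbb R^r$.

We can therefore *mark* the outliers independently, each with a fixed probability $p\ge c$, so that a marked $\zeta_i$ is uniform on that ball. Off the event, generate marks and uniform points artificially. The conditional law of the marks and the marked points does not depend on $\mathcal F$. They are thus independent of the weights.

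Cut the unit ball into at most $Ct^{-r}$ cells of diameter at most $t$. Label each marked outlier by the cells containing $a_i$ and $\zeta_i$. Given the marks, these labels are i.i.d. and take at most $N=C\gamma^qt^{-r}$ values. W.h.p. there are $\nu\ge pm/2$ of them.

The birthday inequality, valid for any distribution on $N$ values, says that the labels are all distinct with probability at most $\exp(-\nu(\nu-1)/(2N))$. By (13), this is below $\delta$ for small $\eta$.

On our event, two outliers with the same label have $\bar a_i=\bar a_j$ and $\|\zeta_i-\zeta_j\|\le t$. They also have $\|g_i\|,\|g_j\|\le C$, since $s_{\min}(T)\ge c$. By (12), $D_{ij}\le t+O_{\mathbb P}(n^{-1/2})\le2t$ w.h.p. This proves the assertion about the symmetric instance.

### C.3 Proof of Theorem 2.4, part 2

If $\eta\Gamma\ge C\sqrt L$, use the symmetric instance with $\gamma=\eta\Gamma$. Otherwise $\Gamma=O(\sqrt L)$, and we need a failing instance with separation $\Omega(\sqrt L)$. Choose a large constant $\Lambda$, and then a large constant $k_0$.

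If $k<k_0$, then $L\asymp\log n$, and Proposition 3.2(2) supplies the instance. Its proof in Appendix D does not use this section.

If $k\ge k_0$, take orthogonal centers. Give $\mu_1,\dots,\mu_{\lfloor k/2\rfloor}$ norm $\sqrt L$, and give the others norm $\sqrt L/\Lambda$. Every outlier has $\|Ma_i\|\le2\rho$. For large $k_0$, both this and the error in Lemma B.3 are small compared with $\sqrt L/\Lambda=\rho\sqrt k/\Lambda$.

After PCA, $V_1$ is thus at distance at least $\sqrt L/2$ from all other points. Lemma C.2 gives $v_{i_*}\le Cd/L$.

Each outlier is within $2\sqrt L/\Lambda$ of the points with short centers, and at least $\sqrt L/2$ from the points with long centers. Each of these two groups has at least $n/5$ points. By (6), the corresponding ratios are at least $c\Lambda\sqrt{d/L}$ and at most $C\sqrt{d/L}$. None of these constants depends on $\Lambda$. For large $\Lambda$, (4) gives $v_i\ge c\Lambda^2d/L>v_{i_*}$. ∎

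## D Proofs for the reversal and the order statistic

### D.1 Proof of Theorem 3.1

Here $\rho^2\sim k$ and $\gamma/\sqrt k\to\infty$. All estimates below hold w.h.p., uniformly over the points.

**Pairs in one community.** Let $P_*$ project onto $MZ$, which has dimension $q$. By (5), $\|P-P_*\|\le C_1\sqrt k/\gamma=o(1)$. The singular values of $T$ are therefore within $o(1)$ of the top $q$ singular values of $P_*E\Pi/\sqrt n$, which are $1+o(1)$ by (F3). Since $k\gg\log n$, we have $\|g_i-g_j\|^2\sim2k$. By (7) and (6),
$$D_{ij}^2\sim2k,\qquad \Delta_{ij}-1\sim\sqrt{d/k}.$$

**Pairs of outliers.** A uniform variable on $[1/2,1]$ has mean $3/4$ and variance $1/48$. Hoeffding's inequality gives $\|p_i\|_1\sim3k/4$ and $\|p_i-p_j\|^2\sim k/24$. Hence $\|a_i-a_j\|^2\sim2/(27k)$, and Lemma B.3 gives
$$D_{ij}=(1+o(1))\frac{\gamma}{\gamma_c}\,k\sqrt{2\varepsilon}+O(\sqrt k). \tag{14}$$

**The scores.** Subtract $1$ from the list of point $i$. Then replace by zero all entries from outside its own group, counting $\hat V$ as one group. By (10), this changes the standard deviation by $O(\sqrt d/\gamma)$. A community makes up a fraction $(1+o(1))(1-\varepsilon)/k$ of the list. So for clean $i$,
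$$\sqrt{v_i}=(1+o(1))s+O(\sqrt d/\gamma),\qquad s=\sqrt{(1-\varepsilon)d}\,/k. \tag{15}$$

Suppose that $\gamma\ge(1+\eta)\gamma_c$. Then $\sqrt d/\gamma=o(s)$. By (6) and (14), an outlier's modified list lies in $[0,\lambda]$, where
$$\lambda=(1+o(1))\frac{\sqrt{d/\varepsilon}}{(1+\eta)k}.$$
Its mean $y$ is at most $\varepsilon\lambda\le\lambda/2$, so its variance is at most $\lambda y-y^2\le\varepsilon(1-\varepsilon)\lambda^2$. Every outlier thus has $\sqrt{v_i}\le(1+o(1))s/(1+\eta)$. Comparing with (15) proves part 1.

Suppose instead that $\gamma\le(1-\eta)\gamma_c$. Now let $\lambda$ be the minimum of $\Delta_{ij}-1$ over pairs of outliers. By (6), (14) and $k\ll\sqrt d$, these ratios diverge, and
$$\sqrt{\varepsilon(1-\varepsilon)}\,\lambda\ge(1-o(1))\frac{s}{1-\eta}.$$
Since $D_{ij}=o(\gamma)$ in (14), we also have $\sqrt d/\gamma=o(\lambda)$. By (4), every outlier has $\sqrt{v_i}\ge(1-o(1))\sqrt{\varepsilon(1-\varepsilon)}\,\lambda$. By (15), every clean point has $\sqrt{v_i}\le(1-\eta+o(1))\sqrt{\varepsilon(1-\varepsilon)}\,\lambda$. This proves part 2. ∎

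### D.2 Proof of Proposition 3.2

For part 1, put $\ell=\lceil n/(2Kk)\rceil$. A clean point has at least $\ell$ other points in its community, so its score is at least $c\sqrt d/\rho$.

If $\ell<m$, then $u_\ell^{1/q}\ge(\mathrm eKk)^{-2/q}\ge c$. By Lemma B.5, each outlier has fewer than $\ell$ other outliers closer than $c\gamma/\sqrt k$. This is trivial if $\ell\ge m$. With (6) and (10), its score is at most $1+C\sqrt{kd}/\gamma$. This is below every clean score once $\gamma\ge C\sqrt k\rho=C\sqrt L$.

For part 2, equivariance lets us shuffle the points uniformly. Fix an outlier $i_0$. Reveal $M$, $a_{i_0}$, and which points form $V_1\cup\{i_0\}$. A correct output must identify $i_0$ within this set.

By Bayes' rule, the best guess maximizes $\langle x_i,Ma_{i_0}-\mu_1\rangle$. It is correct only if a normal variable of unit variance and mean $\|Ma_{i_0}-\mu_1\|\le\sqrt2\gamma\le\sqrt{\log n}$ exceeds $|V_1|$ independent standard normals. Their maximum is $(1+o(1))\sqrt{2\log n}$ w.h.p., so the guess is correct with probability $o(1)$. ∎

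## E Future directions

i) The threshold for $d\gg n$, the usual shape of single-cell data, remains to be determined.

ii) For $r\ge k$ our upper bound uses Gaussian rotation invariance. We do not know whether extra components remove the polynomial barrier for every sub-Gaussian noise distribution, including discrete ones.
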